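# When Is a Reading of an Ambiguous Sentence Redundant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tableau for an ambiguous sentence needs no branch for a reading that is covered by other readings. We ask whether this can be recognized, for relational, equality-free underspecified representations in which no predicate is repeated and each quantifier is restricted by its own noun. Entailment between two readings is coNP-complete. Whether a reading follows from a given set of other readings is undecidable, even if the only scope-bearing elements are universal quantifiers and one negation. The problem becomes decidable, though not elementary, once every part of the representation has a fixed polarity. Our proofs also show that entailment between positive quantifier-sorted sentences is decidable, coincides with finite entailment, and is not elementary.

## 1 Introduction

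A sentence with several scope-bearing expressions can have many readings, but a prover need not always consider all of them. Sentence (1) has six readings, three of which are listed in (2). Here $x$ ranges over students and $y$ over problems.

(1) Every student didn't solve a problem.

(2) a. $\forall x\,\exists y\,\neg solve(x,y)$
  b. $\forall x\,\neg\exists y\,solve(x,y)$
  c. $\exists y\,\neg\forall x\,solve(x,y)$

Reading (2.a) entails none of the other five, and yet it is redundant. If there are no students, (2.b) holds, and if there are some, (2.a) yields (2.c). So whatever follows from each of (2.b) and (2.c) also follows from (2.a).

The tableaux calculus of Monz and de Rijke [MR98] saves branches in two stages. It first resolves the scope of negation until quantifiers are *definite*, that is, of known polarity. It then looks for strongest or weakest readings. Polarity marking and rules for exchanging quantifiers also appear in [Rey95]. Later work orders readings by calling theorem provers [GSt00], or computes weakest readings with rewrite rules [KT10]. These methods rest on comparing one reading with another, and no such comparison removes (2.a).

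We ask whether entailments among *several* readings of one sentence can be decided. Without restrictions they cannot, since arbitrary first-order problems can be written into the sentence. We therefore study *simple* representations, in which no predicate is repeated and every quantifier has its own noun. A representation is *flat* if, as in (1), only quantifiers and negations move. It turns out that definiteness separates the decidable from the undecidable:

| | Two readings | Several readings, definite | Several readings, in general |
|---|---|---|---|
| Simple | coNP-complete | decidable; not elementary with two premises and one conclusion | undecidable with two premises and one conclusion |
| Simple and flat | a syntactic test, if no quantifier is vacuous | decidable; not elementary with many premises and conclusions | undecidable with many premises and one conclusion |

The decidability result rests on a theorem of independent interest. Entailment between positive equality-free sentences is undecidable [CMM15]. Chen [Che19] studied the *quantifier-sorted* variant, where universal and existential variables belong to different sorts. He proved it decidable when the premise has no disjunction, and when the conclusion has a $\forall^*\exists^*$ prefix. To our knowledge the general case has not been settled. We show that it is polynomial-time equivalent to validity in the product modal logic $\mathbf K\times\mathbf K$.

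Section 2 fixes notation. Section 3 treats pairs of readings, Section 4 proves decidability, and Section 5 gives the lower bounds. Section 6 returns to example (1), and Section 7 lists what remains open.

## 2 Readings and Sequents

We use first-order logic without equality, constants or function symbols. The connectives are $\neg,\wedge,\vee,\to$, and predicates may be nullary. A formula is *positive* if it uses only $\wedge,\vee,\forall,\exists$.

Following [Bos95, MR98], an *underspecified representation* (UR) $U$ consists of finitely many labeled formulas with holes, which we call *fragments*, and of constraints requiring one part to end up inside another. A *reading* is obtained by plugging the fragments together, using each once and obeying the constraints. The set of readings is $\delta(U)$. We assume that each variable has exactly one quantifier in $U$ and that all readings are sentences. The *force* of a variable in a reading is universal or existential, according to its quantifier in the negation normal form.

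**Definition 1 (Simple, Flat, Definite).** Let $U$ be a UR.

1. $U$ is *simple* if no predicate occurs twice in it, and each quantifier occurs within its fragment as $\forall x(A_x(x)\to\varphi)$, $\forall x(A_x(x)\wedge\varphi\to\psi)$ or $\exists x(A_x(x)\wedge\varphi)$. We call the predicate $A_x$ the *noun* of $x$.
2. $U$ is *flat* if one fragment, the *kernel*, has no holes or quantifiers, and all others have the form $\forall x(A_x(x)\to h)$, $\exists x(A_x(x)\wedge h)$ or $\neg h$.
3. $U$ is *definite* if each fragment has the same polarity in all readings.

The third property is the one that negation resolution in [MR98] is designed to secure.

**Definition 2 (Sequents).** A *sequent* $\Gamma\Rightarrow\Delta$ consists of two finite nonempty sets of sentences. It is *valid* if $\bigwedge\Gamma\models\bigvee\Delta$. It is a sequent *over* $U$ if $\Gamma,\Delta\subseteq\delta(U)$.

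When $U$ is a premise, a reading $d$ can be dropped in favor of $\Delta$, whatever the goal, exactly if $d\Rightarrow\Delta$ is valid. When $U$ is a goal, the corresponding condition is $\Gamma\Rightarrow d$. Fixing a negation on top of $U$ turns one problem into the other, so we discuss only the second. In decision problems, $U$ and the readings in the sequent are written out.

We need three conventions. First, $\pi^\circ$ is the quantifier prefix $\pi$ with each quantifier restricted to its noun. Note that:

(∗) If some noun of $\pi$ is empty, then $\pi^\circ M$ is true iff the first variable with an empty noun is universal.

Second, a set of formulas has *fixed arguments* if each predicate always occurs with the same list of variables. For such formulas we may use *sorted models*, which give each variable its own nonempty range. A sorted model becomes an ordinary one by pulling back along surjections from a single set onto the ranges. With restricted quantifiers, sorted models correspond to models in which all nouns are nonempty.

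Third, a true prenex sentence has a *winning strategy*, that is, Skolem functions for its existential variables. A *play* is an assignment that follows the strategy. Its universal variables may be chosen freely, and every play satisfies the matrix. An *instance* of an atom is the atom together with values for its variables.

We also use products of modal logics. A formula with modalities $\Box_c,\Diamond_c$ ($1\le c\le k$) is *$\mathbf K^k$-satisfiable* if it is true at some point of a model on a product of $k$ Kripke frames, where $\Box_c$ and $\Diamond_c$ move along coordinate $c$ only.

**Fact 3.**

1. $\mathbf K^2$-satisfiability is decidable [GS98], and a satisfiable formula is satisfiable on a product of finite frames (see [GKWZ03]).
2. $\mathbf K^2$-satisfiability is not elementary [GJL15].
3. $\mathbf K^3$-satisfiability is undecidable [HHK02].
4. Satisfiability is undecidable for sentences in the variables $z_1,z_2,z_3$ all of whose atoms have the form $P(z_1,z_2,z_3)$. This is the undecidability of $\mathbf{S5}^3$ ([Mad80]; see [GKWZ03]).

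## 3 Reasoning with Two Readings

For flat representations, the familiar exchange rules are complete.

**Proposition 4.** *Let $U$ be simple and flat, with every variable occurring in the kernel, and let $d,d'\in\delta(U)$. Then $d\models d'$ iff each variable has the same force in both, and no universal variable precedes an existential one in $d$ but follows it in $d'$.*

*Proof.* Pushing negations inward gives $d\equiv\pi^\circ K$ and $d'\equiv\pi'^\circ K$, where $K$ is the kernel or its negation. If the condition holds, sort $\pi$ into $\pi'$ by swapping adjacent pairs that are out of order. Each swap exchanges like quantifiers or turns $\exists y\forall x$ into $\forall x\exists y$, so it preserves truth.

For the converse, suppose first that $x$ is universal in $d$ and existential in $d'$. Make $A_x$ the only empty noun and apply (∗).

Suppose next that $x$ is existential in $d$ and universal in $d'$. Let all nouns be $\{0,1\}$ and choose an atom of $K$ containing $x$. As no predicate is repeated, the other atoms can be given constant values that make $K$ equivalent to this atom or its negation. We can thus make $K$ true exactly when $x=0$.

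Finally, if the forces agree but a pair $x,y$ violates the order condition, make $A_x$ and $A_y$ the only empty nouns. In all three cases $d$ is true and $d'$ is false. ∎

The next lemma turns sequents into sequents over a single UR. Its first step is the splitting of occurrences known from propositional linear inferences (see [DS16]).

**Lemma 5.** *Let $\pi_1M_1,\pi_2M_2\Rightarrow\pi_3N$ be a sequent of positive prenex sentences with fixed arguments. Suppose the prefixes bind the same variables, and the premises together contain the same atoms as the conclusion. In polynomial time, and without affecting validity, the three matrices can be replaced by positive ones that have the same atoms, repeat no predicate, and agree in their numbers of $\wedge$'s and of $\vee$'s. The same holds with one premise.*

*Proof.* Replace the $i$-th occurrence of an atom $p$ in the premises by $\bigwedge_jp_{ij}$, and its $j$-th occurrence in $N$ by $\bigvee_ip_{ij}$. The new atoms have the arguments of $p$. An old countermodel gives a new one by $p_{ij}:=p$, and a new one gives an old one by $p:=\bigvee_i\bigwedge_jp_{ij}$.

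Keeping the old names for the resulting matrices, take fresh nullary $q_1,q_2$ and pass to
$$M_1\wedge q_1\wedge(q_2\vee F_1),\qquad M_2\wedge q_2\wedge(q_1\vee F_2),\qquad N\wedge q_1\wedge(q_2\vee F_3).$$
Here $F_1$ contains the atoms of $M_2$, $F_2$ contains those of $M_1$, and all three $F_i$ contain a common stock of fresh nullary atoms. With a large enough stock, their connectives can be chosen to equalize the numbers of $\wedge$'s, and hence of $\vee$'s. The new premises imply $q_1\wedge q_2$, and under this assumption the added parts are true. So validity is unchanged.

With one premise, use $M\wedge q\wedge F$ and $N\wedge(q\vee F')$, where $F$ and $F'$ consist of the fresh stock only. ∎

**Theorem 6.** *Let $U$ be simple and $d,d'\in\delta(U)$. If $d\not\models d'$, there is a countermodel with two elements. Deciding $d\models d'$ is coNP-complete.*

*Proof.* Put $d$ and $\neg d'$ in negation normal form, treating restricted quantifiers as primitive, and take a model of both. For each existential quantifier with a nonempty noun, choose a Skolem function. Its arguments come from the nouns of the universal quantifiers above it, its values lie in its own noun, and it returns a witness whenever one exists.

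Let $(B_x)$ be the least family of sets $B_x\subseteq A_x$ closed under these functions. Nouns occur only as restrictions. So, by induction on subformulas along the Skolem functions, both sentences stay true when each $A_x$ shrinks to $B_x$.

View the variables as sorts, so that $B_x$ consists of the values of closed terms of sort $x$. Each variable is quantified once in each sentence. If it is universal in one of them, at most one function has values of its sort. All argument sorts are of this kind. By induction on terms, each such sort has at most one closed term, and so each function heads at most one closed term.

Hence $|B_x|\le2$, and $|B_x|\le1$ if $x$ is universal in either sentence. Since each predicate occurs in just one atom, we may identify each $B_x$ with a subset of $\{0,1\}$. Given the witnesses, checking the two sentences consults at most two instances of each atom. This is a polynomial certificate of non-entailment.

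Hardness is propositional, as in [DS16]. A CNF $G$ is unsatisfiable iff $G^+\wedge\bigwedge_p(p\vee\bar p)\models\bigvee_p(p\wedge\bar p)$, where $G^+$ has a new atom $\bar p$ in place of each $\neg p$. Lemma 5 turns both sides into readings of one UR, whose fragments are atoms and copies of $h\wedge h'$ and $h\vee h'$. ∎

## 4 Reasoning with Definite Representations

With three readings, the Skolem functions may generate infinitely many terms, and the preceding argument fails. Instead we place a strategy for the premises and a strategy against the conclusions along the two axes of a product.

**Definition 7 (Compatibility).** A pair $(\varphi,\psi)$ of positive sentences is *compatible* if no argument place of a predicate is filled both by a universal variable in $\varphi$ and by an existential variable in $\psi$. Here we also allow $\top$ and $\bot$.

Positive quantifier-sorted sentences always form compatible pairs. Forgetting their two sorts does not affect entailment or finite entailment. Indeed, a two-sorted countermodel pulls back to the product of its sorts, and a one-sorted countermodel can use its domain for both.

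**Theorem 8.** *For compatible pairs, $\varphi\not\models\psi$ reduces in polynomial time to $\mathbf K^2$-satisfiability. Entailment is therefore decidable, and when it fails there is a finite countermodel.*

*Proof.* Prenexing preserves compatibility, so let
$$\varphi=Q_1u_1\dots Q_mu_m\,M,\qquad\psi=Q'_1v_1\dots Q'_nv_n\,N.$$
Take a proposition letter $a_\rho$ for each atom $\rho$ of $M$, a letter $b_\sigma$ for each atom $\sigma$ of $N$, and letters $e_{ij}$. Write $\Box^{i,j}$ for $\Box_1^i\Box_2^j$. Let $\theta$ be the conjunction of:

1. $\Box^{i,0}\Diamond_1\top$ for $i<m$, and $\Box^{0,j}\Diamond_2\top$ for $j<n$;
2. $\Box^{m,0}M[\rho:=\Box_2^na_\rho]$ and $\Box^{0,n}\neg N[\sigma:=\Diamond_1^mb_\sigma]$;
3. $\Box^{i-1,j}\Diamond_1\Box^{m-i,n-j}e_{ij}$ whenever $Q_i=Q'_j=\forall$;
4. $\Box^{i,j-1}\Diamond_2\Box^{m-i,n-j}e_{ij}$ whenever $Q_i=Q'_j=\exists$;
5. $\Box^{m,n}(a_\rho\wedge e_{i_1j_1}\wedge\dots\wedge e_{i_rj_r}\to b_\sigma)$ whenever $\rho=P(u_{i_1},\dots,u_{i_r})$ and $\sigma=P(v_{j_1},\dots,v_{j_r})$.

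*From a countermodel to $\theta$.* Fix winning strategies for $\varphi$ and $\neg\psi$, and let the two frames be their trees of partial plays. At a pair $(s,s')$ of complete plays, make $a_\rho$ true iff $s$ satisfies $\rho$, make $b_\sigma$ true iff $s'$ satisfies $\sigma$, and make $e_{ij}$ true iff $s(u_i)=s'(v_j)$.

At the pair of roots, 1 and 5 are immediate, and 2 holds because the strategies win. Conjuncts 3 and 4 hold because a freely chosen variable can copy a value from the other tree.

*From $\theta$ to a finite countermodel.* By Fact 3.1, let $\theta$ hold at $(r_1,r_2)$ in a product of finite frames. Let $X$ be the set of paths of length at most $m$ from $r_1$, and $Y$ the set of paths of length at most $n$ from $r_2$. We evaluate modal formulas at pairs of paths by using their endpoints. The domain of the countermodel is the disjoint union of $X$ and $Y$.

The strategy for $\varphi$ builds paths $\alpha_0,\dots,\alpha_m\in X$, adding one step at each quantifier, as 1 allows.

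- At $\exists u_i$ it extends the path arbitrarily and plays $u_i:=\alpha_i$.
- At $\forall u_i$, suppose $u_i$ receives a path $\beta\in Y$ of length $j\ge1$ with $Q'_j=\forall$. It then uses 3 to choose $\alpha_i$ so that $\Box^{m-i,n-j}e_{ij}$ holds at $(\alpha_i,\beta)$. Otherwise it extends arbitrarily.

The strategy for $\neg\psi$ builds $\beta_0,\dots,\beta_n\in Y$ symmetrically. It plays $v_j:=\beta_j$ when $Q'_j=\forall$. When $Q'_j=\exists$ and $v_j$ receives a path in $X$ of length $i\ge1$ with $Q_i=\exists$, it uses 4.

Now declare an instance true iff it is the instance of some atom $\rho$ of $M$ in a play of the first strategy whose final path $\alpha$ satisfies $\Box_2^na_\rho$ at $(\alpha,r_2)$. By 2 and positivity, $\varphi$ is true.

Let $s'$ be a play of the second strategy with final path $\beta$, and suppose it satisfies $\sigma=P(v_{j_1},\dots,v_{j_r})$. Then there are a play $s$ with final path $\alpha$ and an atom $\rho=P(u_{i_1},\dots,u_{i_r})$ such that $a_\rho$ holds at $(\alpha,\beta)$ and $s(u_{i_l})=s'(v_{j_l})$ for all $l$.

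Consider one such equation $s(u_i)=s'(v_j)$. The case $(Q_i,Q'_j)=(\forall,\exists)$ is excluded by compatibility. The case $(\exists,\forall)$ is excluded because $X$ and $Y$ are disjoint. In the other two cases, the strategies ensure that $\Box^{m-i,n-j}e_{ij}$ holds at $(\alpha_i,\beta_j)$, so $e_{ij}$ holds at $(\alpha,\beta)$.

By 5, $b_\sigma$ holds at $(\alpha,\beta)$, and so $\Diamond_1^mb_\sigma$ holds at $(r_1,\beta)$. This applies to every atom $\sigma$ satisfied by $s'$. By 2 and positivity, $s'$ falsifies $N$. Hence $\psi$ is false. ∎

**Corollary 9.** *Validity is decidable for sequents over definite URs in which no predicate is repeated. Invalid sequents of this kind have finite countermodels.*

*Proof.* In the negation normal forms of the readings, each predicate has a constant sign and each variable a constant force. Replace the negative predicates by their complements. Each argument place is filled by a single variable, so $(\bigwedge\Gamma,\bigvee\Delta)$ is compatible. ∎

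For such a UR we can therefore compute a smallest set of readings that has the same disjunction, or the same conjunction, as $\delta(U)$.

## 5 Lower Bounds

### 5.1 *Every* and *Not*

Corollary 9 fails as soon as one negation can move.

**Theorem 10.** *Validity of sequents with one conclusion is undecidable over simple flat URs that consist of a positive kernel, universal quantifiers and one negation.*

*Proof.* Let $\xi$ be a sentence as in Fact 3.4, in negation normal form. Name each non-literal subformula $\chi$ by a new atom $p_\chi$ in the free variables of $\chi$, and let $p_\chi=\chi$ for literals. Take the clause $p_\xi$, the usual clauses from a conjunction or disjunction to its parts, and the formulas
$$\neg p_{\forall z\chi}\vee p_\chi,\qquad\exists z(\neg p_{\exists z\chi}\vee p_\chi).$$
Close them universally and discard those containing complementary literals. We obtain a set $\Sigma$ of sentences $\forall Z\exists Z'\,C$, where $C$ is a clause and $Z,Z'$ partition $\{z_1,z_2,z_3\}$. It has fixed arguments, and it is satisfiable iff $\xi$ is.

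For each literal $\ell$ over the atoms of $\Sigma$, with complement $\bar\ell$, take a variable $u_\ell$ and an atom $G_\ell$ whose arguments are $u_\ell$ and those of $\ell$. The UR has kernel $\bigwedge_p(G_p\vee G_{\neg p})$, a universal quantifier for each variable, and one negation, in any order. Put $R_\ell=\neg G_\ell$. Up to equivalence, its readings are
$$d_S=(\forall S\,\exists S')^\circ\ \bigvee_p(R_p\wedge R_{\neg p}),$$
where $S$ is any set of variables and $S'$ is its complement.

The conclusion is $d_S$ with $S$ the set of all $u_\ell$. The premises are $d_\emptyset$ and, for each $\forall Z\exists Z'C$ in $\Sigma$, the reading $d_S$ with $S=Z\cup\{u_\ell:\bar\ell\notin C\}$.

Given a model of $\Sigma$, let each $u_\ell$ range over $\{0,1\}$, and let $R_\ell$ hold iff $u_\ell=1$ or $\ell$ holds. Setting all $u_\ell$ to 0 refutes the conclusion, and setting them to 1 verifies $d_\emptyset$. In the premise for $C$, set the existential $u_\ell$ to 1 and choose $Z'$ to make some $\ell\in C$ true. Then $R_\ell\wedge R_{\bar\ell}$ holds. So the sequent is invalid.

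Conversely, take a countermodel. By $d_\emptyset$, all nouns are nonempty. Fix values of the $u_\ell$ that refute the conclusion, and let $R^0_\ell$ be $R_\ell$ at these values. Then $R^0_p$ and $R^0_{\neg p}$ never hold together. Interpret $p$ as $R^0_p$, so that $R^0_\ell$ always implies $\ell$.

In the premise for $C$, give the universal $u_\ell$ their fixed values. For any values of $Z$, some choice of the existential variables makes a disjunct $R_p\wedge R_{\neg p}$ true. One of $u_p,u_{\neg p}$ must be existential, so $C$ contains some $\ell\in\{p,\neg p\}$. Since $\bar\ell\notin C$, the variable $u_\ell$ is universal. Thus $R^0_\ell$ holds, and hence $C$ holds. We have a sorted model of $\Sigma$. ∎

### 5.2 Two Premises

We now reverse the translation of Section 4, using one sentence for each modal dimension. Let $k\in\{2,3\}$, and let $\theta$ be a $k$-modal formula in negation normal form, of modal depth $n$. We may assume that it contains a diamond.

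Let $L$ be the set of pairs $(\chi,\vec\imath\,)$ such that $\chi$ occurs in $\theta$ below exactly $i_c$ modalities of dimension $c$, for each $c$. Write $\vec\imath+c$ for $\vec\imath$ with $i_c$ increased by one. The pairs $(\Diamond_c\chi,\vec\imath\,)\in L$ are called *demands*, and we number them by $\mathbb Z_m$.

Sentence $c$ will build the $c$-th frame. Its partner $c^*$ will ask it for witnesses, where $1^*=2$ and $c^*=1$ for $c\ne1$. A counter passed between sentences 1 and 2 will ensure that every demand is made.

**Variables and prefixes.** We use *positions* $z_{c,i}$ and *requests* $s_{c,i}$, for $c\le k$ and $1\le i\le n$, and *counters* $t_1,t_2$. Put
$$\pi_c=\exists W_c\ \forall s_{c,1}\exists z_{c,1}\cdots\forall s_{c,n}\exists z_{c,n}\ \forall Z_c\ \tau_c.$$
Here $Z_c$ lists the positions of the other dimensions. The endings are
$$\tau_1=\forall t_2\,\exists t_1\,\exists(s_{c,i})_{c\ne1,\,i\le n},\qquad\tau_2=\forall t_1\,\exists t_2\,\exists(s_{1,i})_{i\le n},$$
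and $\tau_3$ is empty. The block $W_c$ lists all variables not otherwise bound in $\pi_c$.

**Atoms.** These are:

- $[\chi,\vec\imath\,]$ for each pair in $L$, with arguments $z_{c,j}$ for all $c$ and $j\le i_c$;
- $E_{c,i}(z_{c,1},\dots,z_{c,i})$;
- $T^1_a(t_1)$ and $T^2_a(t_2)$ for each demand $a$;
- $J_a$ for each demand $a=(\Diamond_c\chi,\vec\imath\,)$, with arguments $s_{c,i_c+1}$ and $z_{c',j}$ for $c'\ne c$ and $j\le i_{c'}$.

**Matrices.** Each $M_c$ is a conjunction of clauses.

(a) $M_1$ contains $[\theta,\vec0\,]$ and, whenever the pairs involved are in $L$, the clauses for
$$\neg[p,\vec\imath\,]\vee\neg[\neg p,\vec\imath\,],\qquad[\chi\circ\chi',\vec\imath\,]\to[\chi,\vec\imath\,]\circ[\chi',\vec\imath\,]\quad(\circ\in\{\wedge,\vee\}),$$
$$[\Box_c\chi,\vec\imath\,]\wedge E_{c,i_c+1}\to[\chi,\vec\imath+c].$$

(b) $M_1$ contains $\bigvee_aT^1_a$ and all $T^2_a\to T^1_{a+1}$. $M_2$ contains all $T^1_a\to T^2_a$.

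(c) For each demand $a=(\Diamond_c\chi,\vec\imath\,)$, $M_{c^*}$ contains $T^{3-c^*}_a\to J_a$.

(d) For the same demand, $M_c$ contains the clauses for
$$J_a\wedge[\Diamond_c\chi,\vec\imath\,]\to E_{c,i_c+1}\wedge[\chi,\vec\imath+c].$$

We remove negation by the device used in [CMM15], giving each atom $p$ a twin $\bar p$ with the same arguments. For $c\ge2$, obtain $M_c^+$ from $M_c$ by replacing each literal $\neg p$ by $\bar p$ and adding all clauses $p\vee\bar p$. Obtain $M_1^-$ from $M_1$ by replacing each positive literal $p$ by $\neg\bar p$ and adding all clauses $\neg p\vee\neg\bar p$. The negation of $\pi_1M_1^-$ is then $\bar\pi_1N$, where $\bar\pi_1$ is the dual prefix and $N$ is a positive DNF. Let $\mathcal S_\theta$ be the sequent
$$\pi_2M_2^+,\dots,\pi_kM_k^+\ \Rightarrow\ \bar\pi_1N.$$

**Lemma 11.** *$\theta$ is $\mathbf K^k$-satisfiable iff $\mathcal S_\theta$ is invalid.*

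*Proof.* Suppose $\theta$ holds at $(r_1,\dots,r_k)$. We define a sorted model. Let $z_{c,i}$ range over the $c$-th frame, and read $z_{c,0}$ as $r_c$. Counters range over demands. Requests range over pairs $(a,\vec w)$ of a demand and a point of the product. Interpret the atoms as follows:

- $[\chi,\vec\imath\,]$ says that $\chi$ holds at $(z_{1,i_1},\dots,z_{k,i_k})$;
- $E_{c,i}$ says that $z_{c,i}$ is a successor of $z_{c,i-1}$;
- $T^c_a$ says that $t_c=a$;
- $J_a$, for $a=(\Diamond_c\chi,\vec\imath\,)$, says that $s_{c,i_c+1}=(a,\vec w)$ for some $\vec w$ with $w_{c'}=z_{c',i_{c'}}$ for all $c'\ne c$;
- $\bar p$ says $\neg p$.

Strategy 1 plays $t_1:=t_2+1$, and strategy 2 plays $t_2:=t_1$. Each sets the requests in its ending to $(a,(z_{1,i_1},\dots,z_{k,i_k}))$, where $a$ is the counter value it received and $\vec\imath$ is the depth vector of $a$.

Suppose strategy $c$ receives $s_{c,i}=(a,\vec w)$ with $a=(\Diamond_c\chi,\vec\imath\,)$ and $i=i_c+1$. It replaces $w_c$ by $z_{c,i-1}$, and if $\Diamond_c\chi$ holds at the resulting point, it plays a witness as $z_{c,i}$. All other moves are arbitrary. These strategies satisfy (a)–(d), so $\mathcal S_\theta$ is invalid.

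Conversely, take a countermodel. Fix winning strategies $1,\dots,k$ for $\pi_1M_1^-$ and the premises. Call an instance *settled* if it occurs in a play of strategy 1 and in a play of some other strategy. At a settled instance, $\bar p$ is equivalent to $\neg p$. Hence a play of strategy $c$ satisfies any clause of $M_c$ whose instances in that play are all settled.

A *node* of depth $i$ in dimension $c$ is an initial segment of a play of $c$ ending with $z_{c,i}$. The root, of depth 0, consists of the values of $W_c$. Three kinds of instances are settled:

- Instances of $[\chi,\vec\imath\,]$ and $E_{c,i}$ determined by a tuple of nodes, one from each dimension. Its position values occur in a play of every strategy, since $Z_c$ is universal and follows the positions of dimension $c$.
- Instances of $T^c_a$ in a play of $c$, since $t_c$ is universal in $\pi_{3-c}$.
- Instances of $J_a$ in a play of $c^*$, where $c$ is the dimension of $a$, since all arguments of $J_a$ are universal in $\pi_c$.

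Only these instances are used below. By (b), every play of 1 satisfies some $T^1_a$. Passing its value of $t_1$ to strategy 2 gives a play satisfying $T^2_a$. Passing $t_2$ back gives a play satisfying $T^1_{a+1}$. So for each $a$ and each $c\in\{1,2\}$, some play of $c$ satisfies $T^c_a$.

Let the $c$-th frame consist of the nodes of dimension $c$. The successors of a node of depth $i$ are its extensions of depth $i+1$ that satisfy $E_{c,i+1}$. Make a letter $p$ true at a tuple of nodes with depths $\vec\imath$ iff $(p,\vec\imath\,)\in L$ and $[p,\vec\imath\,]$ holds there.

We claim that if $[\chi,\vec\imath\,]$ holds at a tuple $\vec\alpha$ with depths $\vec\imath$, then $\chi$ is true at $\vec\alpha$. This is proved by induction on $\chi$, and (a) handles all cases except diamonds.

So let $a=(\Diamond_c\chi,\vec\imath\,)$, and suppose its atom holds at $\vec\alpha$. Extend $\alpha_{c^*}$ to a play of $c^*$ that agrees with the positions of $\vec\alpha$ and takes $t_{3-c^*}$ from a play of $3-c^*$ satisfying $T^{3-c^*}_a$. By (c), this play satisfies $J_a$. Pass its value of $s_{c,i_c+1}$ to strategy $c$ at the node $\alpha_c$, obtaining a node $\alpha'_c$.

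Extend $\alpha'_c$ to a play of $c$ that agrees with the positions of $\vec\alpha$. It contains the same instance of $J_a$. By (d), $\alpha'_c$ is a successor of $\alpha_c$, and $[\chi,\vec\imath+c]$ holds when $\alpha_c$ is replaced by $\alpha'_c$. The induction hypothesis completes the claim.

Finally, $[\theta,\vec0\,]$ holds, so $\theta$ is true at the roots. ∎

**Theorem 12.** *Validity of sequents with two premises and one conclusion is undecidable over simple URs. Over simple definite URs it is not elementary.*

*Proof.* For undecidability take $k=3$, apply Lemma 5 to $\mathcal S_\theta$, and restrict each quantifier to a new noun. Consider the UR whose fragments are the atoms, the required copies of $h\wedge h'$ and $h\vee h'$, and, for each variable, one restricted universal quantifier and two negations. Its constraints only require atoms to lie below the quantifiers of their variables. Writing $\exists$ as $\neg\forall\neg$ and $\forall$ as $\forall\neg\neg$ makes all three sentences readings of this simple UR.

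It remains to check that a countermodel has no empty noun. By (∗), the first variable of $\pi_c$ with an empty noun cannot be existential. Every request and counter belongs to $W_2$ or $W_3$, so its noun is nonempty. Applying (∗) to $\pi_c$ again shows the same for each $z_{c,i}$. Now use Lemma 11 and Fact 3.3.

For the second claim take $k=2$. Each variable then has the same force in $\pi_2$ and $\bar\pi_1$. Add the premise $\pi_0\bigwedge_p(p\vee\bar p)$, where $\pi_0$ has these forces and lists the existential variables first. This premise holds in the countermodel built in Lemma 11, so that lemma remains true.

Apply Lemma 5 and restrict the quantifiers. Using universal and existential fragments and no negations, we get readings of a simple definite UR. In a countermodel, the added premise makes the nouns of all existential variables nonempty. By (∗), any other empty noun would make the conclusion true. Now use Fact 3.2. ∎

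The same construction completes Theorem 8. It also shows how much Theorem 6 depends on the possibility of empty nouns.

**Corollary 13.**

1. *Entailment between positive quantifier-sorted sentences is polynomial-time equivalent to $\mathbf K^2$-validity. It is decidable, coincides with finite entailment, and is not elementary.*
2. *If only models with nonempty nouns are admitted, entailment between two readings of a simple UR is decidable but not elementary.*

*Proof.* For $k=2$ the sequent $\mathcal S_\theta$ is quantifier-sorted and computable in polynomial time. With Theorem 8 and Fact 3, this gives part 1.

In part 2 the admitted models are the sorted models, so we may drop the nouns. The lower bound follows from Lemma 11 and the one-premise case of Lemma 5.

To decide $d\models d'$, pass to negation normal form. If a predicate has opposite signs in $d$ and $d'$, we may take its literal to be $\top$ in $d$ and $\bot$ in $d'$. If a variable is universal in $d$ and existential in $d'$, we may shrink its range to one element and delete it. Neither step affects the existence of a countermodel. After complementing the negative predicates, the pair is compatible. ∎

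### 5.3 Quantifier Order Alone

Theorem 12 lets binary connectives take ambiguous scope. With more readings in the sequent, the order of the quantifiers is enough for the non-elementary bound.

**Theorem 14.** *Validity of sequents over simple flat URs without negation is not elementary.*

*Proof.* Write $\mathcal S_\theta$ for $k=2$ as $\pi M\Rightarrow\pi'N$, with $M$ a CNF and $N$ a DNF.

*Normal form.* Replace the $i$-th occurrence of $p$ in $M$ by $p^i$, and its $j$-th occurrence in $N$ by $p_j$. Add the terms $p^i\wedge\tilde p^i$ to $N$ and the clauses $\tilde p^i\vee p_j$ to $M$. All new atoms have the arguments of $p$.

An old countermodel gives a new one by $p^i:=p$, $p_j:=p$ and $\tilde p^i:=\neg p$. Given a new countermodel, make an instance of $p$ true iff it occurs in a play for the premise with some $p^i$ true. The old premise then holds. If such an instance also occurs in a play for the negated conclusion, $\tilde p^i$ is false there, and so all $p_j$ are true there. Hence the old conclusion is false.

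We may therefore assume that $N$ has at least two terms and contains every atom exactly once, and that each clause of $M$ meets each term in at most one atom. Give each term $t$ a dummy index $o_t$, and put $t^+=t\cup\{o_t\}$. For a clause $C$ put $C^+=C\cup\{o_t:t\cap C=\emptyset\}$. Then $C^+$ meets each $t^+$ exactly once.

*The UR.* A *switch* is an atom $S(u,w)$ with a universal variable $u$ and an existential variable $w$ that occur in no other atom of the kernel. It is *on* in a prefix containing the block $\forall u\exists w$, and *off* in one containing $\exists w\forall u$. In a sorted model this block can be moved directly onto $S$, because the formula below it depends on $u,w$ only through the truth value of $S$, and does so monotonically.

Take a switch $B_i$ and an atom $D_i(x,y)$ for each index $i\in\bigcup_tt^+$, with $x$ universal and $y$ existential. Take a further switch $G_p$ for each atom $p$ of $N$. The kernel is
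$$K=\bigvee_t\Big((B_{o_t}\vee D_{o_t})\wedge\bigwedge_{p\in t}\big(B_p\vee D_p\vee(G_p\wedge p)\big)\Big).$$
The quantifiers may come in any order. We use the following readings, whose prefixes begin with the switch blocks in a fixed order.

| Reading | Side | $B_j$ is on for | All $G_p$ | Rest of prefix |
|---|---|---|---|---|
| $d$ | premise | no $j$ | on | $\pi\,\forall x\exists y$ |
| $d'$ | conclusion | dummy $j$ | on | $\pi'\,\exists y\forall x$ |
| $d_t$ | premise | $j\in t^+$ | off | $\pi\,\exists y\forall x$ |
| $d_{t,i}$, for $i\in t^+$ | conclusion | $j\in t^+\setminus\{i\}$ | off | $\pi\,\exists y\forall x$ |
| $d_C$ | conclusion | $j\notin C^+$ | off | $\pi\,\forall x\exists y$ |

In addition, for each existential variable $v$, choose $t$ such that $v$ occurs in no $B_i$ with $i\in t^+$. Add as a premise the reading $d_t$ with $\exists v$ moved to the front.

*Correctness.* Suppose $\pi M\Rightarrow\pi'N$ has a countermodel. Interpret each switch as equality on $\{0,1\}$, so that on means true and off means false. Let $x$ range over pairs $(C,\epsilon)$ of a clause and a bit, and $y$ over bits. Let $D_i(x,y)$ hold iff $y=\epsilon$ and $i\notin C^+$.

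The ending $\exists y\forall x$ then amounts to making all $D_i$ false. The ending $\forall x\exists y$ amounts to a conjunction over the clauses $C$, with $D_i$ false exactly for $i\in C^+$. So $d$ says $\pi M$, and $d'$ says $\pi'N$. Every other premise is true because of the switches of its term. Every other conclusion is false, since a suitable $x$ falsifies a conjunct in each disjunct of $K$.

Conversely, take a countermodel to the new sequent. The additional premises make the nouns of existential variables nonempty. By (∗) and the falsity of $d'$, no noun is empty. As $d_t$ is true and $d_{t,i}$ is false, each $B_i$ evaluates to true when on and to false when off.

The falsity of $d_C$ now implies that $\forall x\exists y\bigvee_{i\in C^+}D_i$ is false. So some value $x_C$ falsifies these $D_i$ for every $y$. Let $\hat p$ be the conjunction of $p$ with the value of $G_p$ when on. In $d$, taking $x=x_C$ shows that $\forall x\exists yK$ implies $\bigvee_{p\in C}\hat p$, for every $C$. Hence $\pi M[p:=\hat p]$ is true. In $d'$, the kernel is implied by $N[p:=\hat p]$, so $\pi'N[p:=\hat p]$ is false.

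The reduction is polynomial, and Lemma 11 and Fact 3.2 finish the proof. ∎

## 6 An Example

Consider a simple flat UR with $n$ non-vacuous quantifiers and one negation, which may come in any order. Sentence (1) is the case $n=2$, as is the worked example of [MR98]. There are $(n+1)!$ readings. Each quantifier may stand above or below the negation, so all $2^n$ assignments of forces occur. By Proposition 4, readings with different forces never entail one another. Any method that discards a reading only in favor of a single other reading must therefore keep at least $2^n$ branches.

Two branches are enough. Let $d_\forall$ be a reading in which all variables are universal, and $d_\exists$ one in which all are existential. If some noun is empty, $d_\forall$ is true and $d_\exists$ is false. Otherwise $d_\forall$ implies every reading, and every reading implies $d_\exists$. So for every reading $d$, both
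$$d\Rightarrow d_\forall,d_\exists\qquad\text{and}\qquad d_\forall,d_\exists\Rightarrow d$$
are valid. For (1), these two readings are (2.b) and (2.c).

The saving comes from combining readings that negation resolution puts on different branches. Theorem 10 shows that no algorithm recognizes all entailments of this kind.

## 7 Conclusion

Definiteness serves in [MR98] to tell which tableau rule applies. For representations without repeated predicates, it also makes entailment among readings decidable, and without it one movable negation suffices for undecidability. The lower bounds concern the representation formalism. We do not claim that a grammar of English produces the URs used in them.

Three questions remain. First, Theorem 10 uses an unbounded number of premises, and we do not know whether a fixed number suffices for flat URs. Second, Theorem 14 uses many conclusions, so the complexity of the flat definite case with one conclusion is open. Third, our undecidability results concern a given set of readings. They leave open whether the least number of branches needed for an indefinite simple UR is computable.

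## References

[Bos95] J. Bos. Predicate logic unplugged. In *Proc. 10th Amsterdam Colloquium*, 1995.

[Che19] H. Chen. The selfish models property: Bounding the complexity of query containment and entailment problems. In *Proc. PODS*, 2019. arXiv:2612.02237.

[CMM15] H. Chen, F. Madelaine, and B. Martin. Quantified constraints and containment problems. *Logical Methods in Computer Science* 11(3), 2015.

[DS16] A. Das and L. Straßburger. On linear rewriting systems for Boolean logic and some applications to proof theory. *Logical Methods in Computer Science* 12(4), 2016.

[GJL15] S. Göller, J. C. Jung, and M. Lohrey. The complexity of decomposing modal and first-order theories. *ACM Transactions on Computational Logic* 16(1), 2015.

[GKWZ03] D. Gabbay, A. Kurucz, F. Wolter, and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

[GS98] D. Gabbay and V. Shehtman. Products of modal logics, part 1. *Logic Journal of the IGPL* 6(1), 1998.

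[GSt00] M. Gabsdil and K. Striegnitz. Classifying scope ambiguities. *Journal of Language and Computation* 1(2), 2000.

[HHK02] R. Hirsch, I. Hodkinson, and A. Kurucz. On modal logics between K×K×K and S5×S5×S5. *Journal of Symbolic Logic* 67(1), 2002.

[KT10] A. Koller and S. Thater. Computing weakest readings. In *Proc. ACL*, 2010.

[Mad80] R. Maddux. The equational theory of CA₃ is undecidable. *Journal of Symbolic Logic* 45(2), 1980.

[MR98] C. Monz and M. de Rijke. A tableaux calculus for ambiguous quantification. In *Proc. TABLEAUX*, 1998. arXiv:cs/0009015.

[Rey95] U. Reyle. On reasoning with ambiguities. In *Proc. EACL*, 1995.
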